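\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\\}

\newcommand{\D}[1]{\mathbf{D}_{#1}}
\newcommand{\CK}[1]{\mathbf{C}_{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vp}{\varphi}
\newcommand{\cmael}{\textbf{CMAEL(CD)}}

\begin{document}

\title{Coalition size and the decidability of protocol synthesis in
coalitional multiagent epistemic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the synthesis of protocols from specifications in the logic
\cmael\ of common and distributed knowledge. Protocols are finite and
synchronous, agents have independent inputs and private randomness,
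and every two agents share a reliable private channel. Each atom is an
input or an output of one agent, and the specification must hold at
the end of every run. For $n$ agents and distributed knowledge of
coalitions with at most $k<n$ members, we prove that the existence of
a protocol is decidable if and only if $2k\le n$ or $n\le 3$. For
specifications without inputs, it is decidable if and only if
$2k\le n$ or $n\le 4$. When $2k<n$, it reduces to ordinary
satisfiability and is \textbf{ExpTime}-complete.
\end{abstract}

\section{Introduction}

Multiagent epistemic logic is a standard language for saying what the
participants in a distributed protocol must and must not know
(\cite{FHMV95}, \cite{HO08}). Such requirements usually concern
coalitions: coordination calls for common knowledge, and secrecy
against colluding agents is the absence of distributed knowledge. The
logic \cmael\ has both operators for every coalition. Goranko and
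Shkatov~\cite{GS09} gave a tableau procedure for its satisfiability
problem, which was revised and extended in~\cite{AGS13}. Their
motivation was the design of distributed systems, where one wants to
pass from a specification to something that meets it.

A model, however, is not yet a system. The way in which agents
communicate restricts the states of knowledge that they can
reach~\cite{FHV92}. For instance, two agents cannot learn the
conjunction of their bits and nothing more, although this requirement
has a model with four states. The question facing a designer is
therefore \emph{realizability}: given a formula, is there a protocol
that makes it true at the end of every run?

We consider this question for finite synchronous protocols in which
every two agents share a reliable private channel. The agents have
independent inputs and private random tapes, and they follow the
protocol. Every atom is an input or an output of one agent. No bound
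on the number or the length of the messages is given in advance. The
purpose of this paper is to determine how decidability depends on the
size of the coalitions.

\begin{theorem}\label{thm:main}
Fix $n\ge2$ and $1\le k<n$. Consider protocols of the above kind for
$n$ agents, and specifications that use distributed knowledge only for
coalitions of at most $k$ agents. Common knowledge is unrestricted.
\begin{enumerate}
\item[(a)] Realizability is decidable iff $2k\le n$ or $n\le3$.
\item[(b)] Realizability of specifications without inputs is decidable
iff $2k\le n$ or $n\le4$.
\item[(c)] If $2k<n$, realizability reduces to exponentially many
satisfiability tests in \cmael\ and is \textbf{ExpTime}-complete.
\end{enumerate}
\end{theorem}

Thus satisfiability procedures do solve the design problem as long as
only minorities pool their knowledge. For the full logic, no algorithm
solves it once there are four agents. In the decidable cases a
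protocol can be computed whenever there is one.

The closest earlier work comes from two areas. Distributed synthesis
is undecidable for temporal~\cite{PR90} and
temporal-epistemic~\cite{MW05} specifications. Those results concern
infinite computations in a given finite-state environment, whereas our
protocols terminate and may send arbitrarily long messages. In
cryptography, every function can be computed privately against a
minority (\cite{BGW88}, \cite{CCD88}), and part~(c) is essentially a
logical counterpart of that theorem. Two-party privacy is governed by
decompositions into rectangles~\cite{Kush92}. For more parties such
two-party arguments are insufficient in general~\cite{CI01}; see
\cite{HIKR18} and \cite{AAP19} for protocols for particular classes of
functions. These works prescribe the function to be computed. Here the
algorithm must itself find a suitable state of higher-order knowledge.
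As far as we know, no classification like (a) or (b) has been
published.

Our main tool is the \emph{pseudo-model}, in which the relation of a
coalition may be smaller than the intersection of the relations of its
members. In~\cite{GS09}, following~\cite{FHV92}, pseudo-models are
unravelled into trees. We instead unravel them into finite groups
whose cosets the agents can generate by communicating.

The paper is organized as follows. Section~\ref{sec:syntax} defines
specifications and protocols, and Section~\ref{sec:impl} turns
pseudo-models into protocols. Sections~\ref{sec:half}
and~\ref{sec:few} contain the decision procedures, and
Section~\ref{sec:undec} the undecidability results. Two examples are
given in the Appendix.

\section{Syntax and semantics}\label{sec:syntax}

Let $\Sigma=\{1,\dots,n\}$ be the set of agents. A \emph{coalition} is
a non-empty set $A\subseteq\Sigma$, and $\bar A=\Sigma\setminus A$.
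Formulae are given by
\[\vp::=p\mid\neg\vp\mid(\vp\wedge\vp)\mid\D{A}\vp\mid\CK{A}\vp .\]
We omit braces in subscripts. The language $\lang_k$ consists of the
formulae in which $\D{A}$ occurs only with $|A|\le k$. A
\emph{specification} is a formula $\theta$ over a finite set of atoms,
each of which is declared to be an \emph{input} or an \emph{output} of
one agent. We write $X_a$ for the set of valuations of the inputs of
$a$, and put $X_A=\prod_{a\in A}X_a$ and $X=X_\Sigma$.

\begin{definition}
A \emph{$k$-pseudo-model} is a finite non-empty set $S$ of states with
a valuation and equivalence relations $R_A$ for $1\le|A|\le k$, such
that $R_B\subseteq R_A$ whenever $A\subseteq B$, and the atoms of each
agent $a$ are constant on the classes of $R_a$. For $k=n$ we say
\emph{pseudo-model}.
\end{definition}

The operator $\D{A}$ is the box of $R_A$, and $\CK{A}$ is the box of
the equivalence generated by the $R_a$ with $a\in A$. A formula is
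\emph{valid} in $S$ if it holds at all states. The ordinary models of
\cmael\ satisfy $R_A=\bigcap_{a\in A}R_a$, may be infinite, and put no
condition on the atoms. We say that $A$ \emph{knows} a function $f$ on
$S$ if $f$ is constant on the classes of $R_A$.

A \emph{cover} is a surjection between $k$-pseudo-models that
preserves atoms and maps every $R_A$-class onto an $R_A$-class, for
$|A|\le k$. Covers are bounded morphisms, so they preserve the truth
values of $\lang_k$-formulae.

\begin{definition}
A \emph{protocol} $\pi$ gives each agent a finite non-empty set of
\emph{tapes}, and consists of a finite sequence of steps. In each step
a fixed agent sends to another fixed agent a message, which is a
function of the sender's current view. The \emph{view} of an agent
consists of its input, its tape, and the messages it has sent and
received. The outputs of an agent are functions of its final view. A
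\emph{run} is a choice of an input and a tape for every agent.
\end{definition}

The runs form a pseudo-model $\M(\pi)$, in which $w\sim_Aw'$ iff every
member of $A$ has the same final view in $w$ and $w'$. Only the
possibility of a run matters, and not its probability. Since
$\sim_\Sigma$ is the identity, the restriction $k<n$ loses nothing.

\begin{definition}
A specification $\theta$ is \emph{realizable} if it is valid in
$\M(\pi)$ for some protocol $\pi$. A $k$-pseudo-model $S$ is
\emph{implementable} if there is a cover $\M(\pi)\to S$ for some $\pi$.
\end{definition}

Outputs can be ignored when proving that $S$ is implementable. If a
map has all the other properties of a cover, the view of $a$
determines the $R_a$-class of the image, so $a$ can read its outputs
off that class.

The \emph{transcript} $\tau$ of a run is its sequence of messages, and
$\tau_a$ is the part sent or received by $a$. Let $\rho$ be a sequence
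of messages for the steps involving $a$, up to some step. We write
$W_a(\rho)$ for the set of input--tape pairs with which $a$ sends what
$\rho$ prescribes when it receives what $\rho$ prescribes. The
following rectangle property is well known.

\begin{lemma}\label{lm:paste}
In every protocol the following hold.
\begin{enumerate}
\item[(i)] The runs whose transcript begins with $\tau$ form the set
$\prod_aW_a(\tau_a)$.
\item[(ii)] If the same messages pass between $A$ and $\bar A$ in $w$
and in $w'$, there is a run $u$ with $w\sim_Au\sim_{\bar A}w'$.
\item[(iii)] If $A\cup B=\Sigma$, then $\sim_A$ and $\sim_B$ commute.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by induction on the length of $\tau$. For (ii), take
the messages involving a member of $A$ from $w$ and the others from
$w'$, and apply (i). For (iii), let $w\sim_Aw'\sim_Bw''$. As
$\bar A\subseteq B$, the same messages pass between $A$ and $\bar A$
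in all three runs. By (ii) there is $u$ with
$w''\sim_Au\sim_{\bar A}w$. The members of $A\cap B$ have the same
views in all four runs, so $w\sim_Bu\sim_Aw''$.
\end{proof}

\section{From pseudo-models to protocols}\label{sec:impl}

We give two ways of obtaining implementable pseudo-models. The first
distributes randomness among coalitions. The second informs one
coalition and no other.

\begin{definition}
A \emph{permutation system} is a finite indexed family $T$ of
permutations of a finite non-empty set $\Omega$, acting on the right.
Each $t\in T$ has a coalition $I_t$ as its \emph{support}, and
permutations with disjoint supports commute. We put
$T_A=\{t\in T\mid I_t\cap A=\emptyset\}$. The \emph{pseudo-model of
the system} has states $X\times\Omega$, and
$(x,\omega)\,R_A\,(x',\omega')$ iff $x_A=x'_A$ and $\omega,\omega'$
lie in the same orbit of the group generated by $T_A$.
\end{definition}

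The next proof uses groups whose relations are closed under deleting a
generator. This notion is taken from~\cite{ABO22}, where it serves a
different purpose.

\begin{lemma}\label{lm:group}
For every permutation system there is a finite group $G$, generated by
elements $\hat t$ for $t\in T$ and acting on $\Omega$ with $\hat t$
acting as $t$, such that the following hold. Here $G_K$ is the
subgroup generated by $\{\hat t\mid t\in K\}$.
\begin{enumerate}
\item[(i)] $G_J\cap G_K=G_{J\cap K}$ for all $J,K\subseteq T$.
\item[(ii)] There is a protocol without inputs whose runs correspond
bijectively to the elements $g\in G$, such that the view of each agent
$a$ determines, and is determined by, the coset $gG_{T_a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G\le\prod_{K\subseteq T}\mathrm{Sym}(\Omega)$ be generated by the
elements $\hat t$ whose $K$-th coordinate is $t$ if $t\in K$, and the
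identity otherwise. It acts on $\Omega$ through the coordinate $K=T$,
and has two properties:
\begin{description}
\item[(G1)] generators with disjoint supports commute;
\item[(G2)] for each $t$ there is an endomorphism $d_t$ with
$d_t(\hat t)=1$ and $d_t(\hat u)=\hat u$ for all $u\ne t$.
\end{description}
For (G2), put $d_t(g)_K=g_{K\setminus\{t\}}$. By (G2) the $d_t$ are
idempotent and commute, and $g\in G_K$ iff $g$ is fixed by all $d_t$
with $t\notin K$. This gives (i).

We prove (ii) for every finite group with generators satisfying (G1)
and (G2), by induction on its order. The trivial group needs no steps.
Otherwise, let $N$ be minimal among the non-trivial normal subgroups
that are mapped into themselves by all $d_t$. By minimality,
$N\cap\ker d_t$ is $N$ or is trivial. In the second case $d_t$ fixes
$N$ pointwise, because $z^{-1}d_t(z)\in N\cap\ker d_t$ for $z\in N$.
With $K=\{t\mid d_t(N)=1\}$ we therefore have
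\begin{equation}\label{eq:N}
N\subseteq G_K,\qquad N\cap G_{T\setminus\{t\}}=1\quad(t\in K).
\end{equation}
In particular $K\ne\emptyset$. Let $U=\bigcup_{t\in K}I_t$, and call
two agents adjacent if they lie in a common $I_t$ with $t\in K$. This
graph on $U$ is connected. Indeed, otherwise $K$ splits into non-empty
parts $K_1,K_2$ that involve disjoint sets of agents. By (G1) each
$z\in N$ is then $z_1z_2$ with $z_i\in G_{K_i}$. Applying all $d_t$
with $t\in K_2$ gives $z_1=1$, and likewise $z_2=1$, contradicting
$N\ne1$.

Write $H_a=G_{T_a}$. The group $G/N$ inherits (G1) and (G2), so the
agents can run its protocol. This selects a coset $gN$, and $a$ learns
exactly $gNH_a$. If $a\notin U$, then $N\subseteq H_a$, and $a$ is
finished. If $a\in U$, then $N\cap H_a=1$ by~(\ref{eq:N}). So $gNH_a$
consists of $|N|$ cosets of $H_a$, each containing exactly one element
of $gN$.

Fix a rooted spanning tree on $U$. The root uses a new tape with $|N|$
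values to select one of its $|N|$ cosets. This singles out an element
of $gN$, which we now call $g$. We then proceed down the tree. Suppose
that $a$ knows $gH_a$, that $b$ is a child of $a$, and that
$a,b\in I_t$ with $t\in K$. Both $H_a$ and $H_b$ lie in
$G_{T\setminus\{t\}}$. Agent $a$ sends $gG_{T\setminus\{t\}}$ to $b$,
who computes
\[gNH_b\cap gG_{T\setminus\{t\}}=gH_b ,\]
where the equality holds by~(\ref{eq:N}). In the end every agent $a$
knows $gH_a$, and its tapes and messages are all functions of that
coset.
\end{proof}

\begin{lemma}\label{lm:sample}
The pseudo-model of a permutation system is implementable.
\end{lemma}

\begin{proof}
Agent 1 chooses any $\omega\in\Omega$ and sends it to everybody. Then
the agents run the protocol of Lemma~\ref{lm:group}. By part (i) of
that lemma, a coalition $A$ sees exactly $x_A$, $\omega$ and
$gG_{T_A}$. Hence $(x,\omega,g)\mapsto(x,\omega g)$ is a cover.
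\end{proof}

In the next proof each sender produces one message from its data and
from correlated randomness, as in \cite{FKN94} and \cite{BGIKMP14},
and masks its data by a random shift, as in~\cite{IKMOP13}. In those
works the randomness is provided in advance. Here it is generated by
Lemma~\ref{lm:group}.

\begin{lemma}\label{lm:tell}
Let $S$ be an implementable pseudo-model, let $A\ne\Sigma$ be a
coalition, and let $f$ be a function on $S$ that is known to $\bar A$
and to every coalition properly containing $A$. Then replacing $R_A$
by $R_A\cap\ker f$ yields an implementable pseudo-model.
\end{lemma}

We call this operation \emph{telling $f$ to $A$}.

\medskip
\begin{proof}
The result is a pseudo-model because the coalitions properly
containing $A$ know $f$. By composing with a cover, we may assume that
$S=\M(\pi)$. Put $B=\bar A$. Encode the possible views of each
$b\in B$ as elements of $\Z_m$, and let $y(w)\in\Z_m^B$ be the tuple
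of these views in the run $w$. A \emph{move} is a triple
$(I,y(w)_I,y(w')_I)$ where $\emptyset\ne I\subseteq B$,
$w\sim_{\bar I}w'$ and $f(w)=f(w')$. The reverse of a move is a move.
We claim:
\begin{description}
\item[($*$)] if $(I,\alpha,\beta)$ is a move and $y(u)_I=\alpha$, then
replacing $\alpha$ by $\beta$ in $y(u)$ gives $y(u')$ for a run $u'$
with $f(u')=f(u)$.
\end{description}
Let the move come from $w,w'$. The same messages pass between $I$ and
$\bar I$ in $u$, $w$ and $w'$, so there is $u'$ with
$w'\sim_Iu'\sim_{\bar I}u$. If $I\ne B$, then $\bar I$ properly
contains $A$, and $f(u')=f(u)$. If $I=B$, then
$f(u)=f(w)=f(w')=f(u')$, because $B$ knows $f$. This proves ($*$).

We define a permutation system on $\Z_m^B$. For each move
$\gamma=(I,\alpha,\beta)$ and each $\lambda\in\Z_m^I$, the permutation
$t(\gamma,\lambda)$ has support $I$. It exchanges the values
$\alpha-\lambda$ and $\beta-\lambda$ of the coordinates in $I$, and
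changes nothing else. Permutations with disjoint supports commute,
since they read and change disjoint sets of coordinates.

After $\pi$, the agents run the protocol of Lemma~\ref{lm:group} for
this system. Let $g$ be its outcome and let $s(g)=0\cdot g\in\Z_m^B$.
An agent $b\in B$ knows $s(g)_b$, since $G_{T_b}$ does not change
coordinate $b$. It computes
\begin{gather*}
\ell_b=y(w)_b-s(g)_b,\\
K_b=T_b\cup\{t(\gamma,\lambda)\notin T_b\mid\lambda_b=\ell_b\},
\qquad \mu_b=(\ell_b,\,gG_{K_b}).
\end{gather*}
It encodes $\mu_b$ in a finite cyclic group, uses a new tape to split
it arbitrarily into $|A|$ summands, and sends one summand to each
member of $A$. We show that forgetting the new steps is the required
cover.

First, indistinguishable runs must have related images. This needs
proof only for $A$. Suppose that $(w,g)$ and $(w',g')$ give the same
$\mu_b$ for all $b$. By Lemma~\ref{lm:group}(i), $g^{-1}g'$ is a
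product of generators of the form $\hat t(\gamma,\ell_I)$. Multiplying
$g$ by such a generator either leaves $s(g)+\ell$ unchanged or applies
a move to it. So a sequence of moves leads from $y(w)$ to $y(w')$. By
($*$), and since $B$ knows $f$, we get $f(w)=f(w')$.

Conversely, take a run of the new protocol over $(w,g)$. Let
$w'\sim_Cw$, where $f(w')=f(w)$ if $C=A$. We need a run over $w'$ with
the same view for $C$. The case $C=\Sigma$ is trivial.

If some $a\in A$ lies outside $C$, keep $g$ and all summands except
those sent to $a$, and adjust the latter. For $b\in B\cap C$ the value
$\mu_b$ is unchanged, so $C$ sees no difference.

If $A\subseteq C\ne\Sigma$, put $I=\bar C$. Then
$\gamma=(I,y(w)_I,y(w')_I)$ is a move. Let $t=t(\gamma,\ell_I)$, and
replace $g$ by $g\hat t$. We have $s(g\hat t)=y(w')-\ell$, so $\ell$
is unchanged. As $t$ belongs to every $K_b$, every $\mu_b$ is
unchanged, and we can keep all summands. As $t\in T_C$, the members of
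$C$ also keep their views in the protocol of Lemma~\ref{lm:group}.
\end{proof}

\section{Coalitions of at most half of the agents}\label{sec:half}

In this section $2k\le n$. A coalition $A$ is \emph{large} if $|A|>k$,
\emph{balanced} if $|A|=k=n/2$, and \emph{small} otherwise. The
complement of a small coalition is large and has more than $n/2$
members.

Let $A$ be balanced, and suppose that $R_A$ and $R_{\bar A}$ commute.
The classes of $R_A\circ R_{\bar A}$ are called \emph{blocks}. Within
a block, every $R_A$-class meets every $R_{\bar A}$-class. So the
inputs occurring in a block form a \emph{rectangle}
$U\times V\subseteq X_A\times X_{\bar A}$. Likewise, in a two-party
protocol with input sets $X_A$ and $X_{\bar A}$, the inputs consistent
with the transcript of a run form a rectangle. A family of rectangles
is \emph{attainable} if it is the family of all such rectangles for
some two-party protocol.

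\begin{lemma}\label{lm:attain}
It is decidable whether a family $\mathcal F$ of non-empty rectangles
is attainable.
\end{lemma}

\begin{proof}
A \emph{splitting} of a rectangle $Q$ is a set of rectangles with
union $Q$ that all have the same first side, or all have the same
second side. Let the \emph{good} rectangles form the least family that
includes $\mathcal F$ and contains every rectangle with a splitting
into good rectangles. Write $Q\to Q'$ if $Q'$ belongs to such a
splitting of $Q$. We show that $\mathcal F$ is attainable iff $X$ is
good and every member of $\mathcal F$ is reachable from $X$ along
$\to$.

In a protocol, the possible next messages give a splitting of the
rectangle of the current partial transcript. This proves necessity.
Conversely, for every $Q\in\mathcal F$ the condition gives a finite
tree of splittings with root $X$, whose leaves lie in $\mathcal F$ and
include $Q$. One party announces any of these trees. At each node, the
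party whose side is split names any child consistent with its input.
Dummy messages make the order of speakers fixed.
\end{proof}

\begin{definition}
A $k$-pseudo-model is \emph{admissible} if every $x\in X$ is the input
of some state and, for every balanced $A$, the relations $R_A$ and
$R_{\bar A}$ commute and the rectangles of their blocks form an
attainable family.
\end{definition}

Admissibility treats each balanced partition $\{A,\bar A\}$ on its
own. The point of the next lemma is that the corresponding two-party
protocols can always be made to arrive at the same state.

\begin{lemma}\label{lm:adm}
Every admissible $k$-pseudo-model $S$ is implementable.
\end{lemma}

\begin{proof}
\emph{Step 1: one partition.} Let $A$ be balanced. Take a two-party
protocol attaining the rectangles of the blocks, and continue it as
follows. Side $A$ announces any block having the rectangle that has
been reached. Then $A$ privately chooses any $R_A$-class of this block
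that agrees with its input, and $\bar A$ does the same for
$R_{\bar A}$. Each side also privately chooses a residue modulo $|S|$.
The \emph{result} of the run is the state that the sum of the residues
selects, by a fixed surjection, from the intersection of the two
classes. The map from runs to results is onto $S$ and preserves
inputs. It has the following property.
\begin{description}
\item[($**$)] The runs with a given view of side $A$ are mapped onto
an $R_A$-class, and likewise for $\bar A$.
\end{description}
Indeed, the other side can change its input within the rectangle
without changing the transcript, and can then change its class and its
residue freely.

We modify this protocol. The sides first exchange their inputs, masked
bitwise by private random pads $\eta=(\eta_A,\eta_{\bar A})$. Thus both
learn $\ell=x\oplus\eta$. Each side holds a separate tape for every
value of $\ell$, and they run the previous protocol with the tapes
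indexed by $\ell$. Property ($**$) persists, since a side can change
its pad together with its input.

Let $Y$ and $Z$ be the tape sets of the modified protocol. A
\emph{table} is a map $\sigma\colon X\to S$ such that $\sigma(x)$ has
input $x$ for all $x$. Every pair in $Y\times Z$ has a table, which
lists the results on all inputs. Every table arises in this way: take
$\eta=0$, and choose the tapes with index $x$ so that input $x$ yields
$\sigma(x)$.

\emph{Step 2: matching the partitions.} For each table $\sigma$ pick
$(y,z)$ with that table. Let $Y_\sigma$ be $Y$ with $N$ extra copies
of $y$, and let $Z_\sigma$ be $Z$ with $N$ extra copies of $z$. Let
$m_{\sigma'\sigma}$ be the number of pairs in
$Y_\sigma\times Z_\sigma$ with table $\sigma'$. The matrix
$(m_{\sigma'\sigma}/N^2)$ tends to the identity as $N$ grows. So for
large $N$ the equations $\sum_\sigma m_{\sigma'\sigma}c_\sigma=1$ have
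a positive rational solution.

Let $d$ be a common denominator of these solutions for all balanced
partitions, with $d=1$ if there are none. For each partition, take the
disjoint union of $dc_\sigma$ copies of each
$Y_\sigma\times Z_\sigma$. Every table occurs in it exactly $d$ times.
We can therefore identify all these unions, preserving tables, with
the single set
\[\Omega=\{\text{tables}\}\times\{1,\dots,d\}.\]
Define $h\colon X\times\Omega\to S$ by $h(x,(\sigma,i))=\sigma(x)$.
This map is onto.

\emph{Step 3: the protocol.} We define a permutation system on
$\Omega$. For each balanced partition and each product in its union,
take the exchanges of two rows, with support $A$, and the exchanges of
two columns, with support $\bar A$. For each small $A$, take all
transpositions of $\Omega$, with support $\bar A$. Two supports are
disjoint only if they form a balanced partition, and row exchanges
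commute with column exchanges. So Lemma~\ref{lm:sample} applies.

In the resulting pseudo-model each coalition knows its own inputs. A
large coalition also knows $\omega$. A balanced one knows the product
containing $\omega$ and its own row or column, and hence its tape. A
small one knows nothing about $\omega$. We now apply
Lemma~\ref{lm:tell} in three phases.
\begin{enumerate}
\item In order of decreasing size, tell each large $A\ne\Sigma$ the
inputs of $\bar A$. Afterwards every large coalition knows everything.
\item For each balanced partition, go through the messages of its
two-party protocol and tell each message to the receiving side. The
sending side knows it, and all proper supersets of the receiving side
are large. By ($**$), each balanced $A$ then knows the $R_A$-class of
$h(x,\omega)$ in $S$.
\item In order of decreasing size, tell each small $A$ the $R_A$-class
of $h(x,\omega)$. Its complement is large, and its proper supersets
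already know this class.
\end{enumerate}
Then $h$ is a cover from the final pseudo-model to $S$. For small $A$,
the final relation is the inverse image of $R_A$ under the surjection
$h$. For balanced $A$, the claim follows from ($**$), because each
product contains all tapes of both sides.
\end{proof}

\begin{lemma}\label{lm:filt}
If $\theta\in\lang_k$ is realizable, it is valid in an admissible
$k$-pseudo-model of computably bounded size.
\end{lemma}

\begin{proof}
Let $\theta$ be valid in $\M(\pi)$. By Lemma~\ref{lm:paste}, for
balanced $A$ the relations $\sim_A$ and $\sim_{\bar A}$ commute, and a
block consists of the runs with given messages between $A$ and
$\bar A$. Regarding each side as one party shows that $\M(\pi)$ is
admissible.

Let $\Phi$ consist of the atoms, the subformulae of $\theta$, and the
formulae $\D{a}\CK{B}\psi$ for subformulae $\CK{B}\psi$ and $a\in B$.
The \emph{type} of a run is the set of members of $\Phi$ true in it.
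Its \emph{profile} $e(w)$ consists of its type and, for each balanced
partition, the set of types in its block. Let $S$ be the set of
profiles of runs. Its size is computably bounded. Relate two profiles
by $R_A$ if they agree on the atoms of the members of $A$, on all
$\D{B}\psi\in\Phi$ with $B\subseteq A$, and, if $A$ is balanced, on
the set of types for $\{A,\bar A\}$. This is a $k$-pseudo-model.

Clearly $w\sim_Aw'$ implies $e(w)\,R_A\,e(w')$. If
$e(w)\,R_A\,e(w')$ and $\D{A}\psi\in\Phi$ holds at $w$, then $\psi$
holds at $w'$. Also, the truth of $\CK{B}\psi\in\Phi$ is preserved
along $R_a$ for $a\in B$. By induction, the same subformulae of
$\theta$ therefore hold at $w$ and at $e(w)$. So $\theta$ is valid
in $S$.

Suppose that $e(w)$ and $e(w')$ have the same set of types for
$\{A,\bar A\}$. The block of $w$ contains a run $w_1$ with the type of
$w'$, and hence a run $u$ with $w\sim_Au\sim_{\bar A}w_1$. Then
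$e(w)\,R_A\,e(u)\,R_{\bar A}\,e(w')$. It follows that $R_A$ and
$R_{\bar A}$ commute, and that a block of $S$ consists of all profiles
with a given set of types. This set determines the rectangle. Thus $S$
and $\M(\pi)$ have the same families of rectangles, and $S$ is
admissible.
\end{proof}

Let $\mathit{loc}$ be the conjunction of the formulae
$\D{a}p\vee\D{a}\neg p$, for all agents $a$ and all atoms $p$ of $a$.
We identify $x\in X$ with the conjunction of literals describing it.

\begin{theorem}\label{thm:half}
If $2k\le n$, then $\theta\in\lang_k$ is realizable iff it is valid in
an admissible $k$-pseudo-model, and this is decidable. If $2k<n$, then
$\theta$ is realizable iff
$x\wedge\CK{\Sigma}(\theta\wedge\mathit{loc})$ is satisfiable in
\cmael\ for every $x\in X$, and realizability is
\textbf{ExpTime}-complete.
\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lm:attain}, \ref{lm:adm}
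and~\ref{lm:filt}.

Let $2k<n$. If $\pi$ realizes $\theta$, then $\M(\pi)$ satisfies all
the stated formulae. Conversely, take a generated model of each of
them and form the disjoint union. The filtration in the proof of
Lemma~\ref{lm:filt} turns it into a $k$-pseudo-model in which $\theta$
is valid and all inputs occur. As no coalition is balanced, this
pseudo-model is admissible.

Satisfiability in \cmael\ is in \textbf{ExpTime} (\cite{GS09},
\cite{AGS13}), which gives the upper bound. For the lower bound, note
that $n\ge3$. Satisfiability of formulae $\vp$ with the operators
$\D{1},\D{2},\CK{12}$ is \textbf{ExpTime}-hard~\cite{HM92}. Declare
all atoms of $\vp$ to be outputs of agent 3. Then
$\neg\CK{12}\neg\vp$ is realizable iff $\vp$ is satisfiable. For the
non-trivial direction, expand a generated model of $\vp$ by letting
the relations of all other agents be the identity.
\end{proof}

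\section{Three and four agents}\label{sec:few}

For a transcript $\tau$ of a run of $\pi$, let $V_a(\tau_a)$ be the
set of valuations of the atoms of $a$ produced by the pairs in
$W_a(\tau_a)$. Let $\mathcal N(\pi)$ be the pseudo-model of all pairs
$(\tau,v)$ with $v\in\prod_aV_a(\tau_a)$, where $R_A$ is agreement on
$\tau_a$ and $v_a$ for all $a\in A$. By Lemma~\ref{lm:paste}(i), the
natural map $\M(\pi)\to\mathcal N(\pi)$ is a cover. Note that a
coalition of $n-1$ agents sees the whole transcript.

\subsection{Three agents}

Let $n=3$ and $k=2$. We shall describe a protocol by the moments at
which the agents disclose something about their inputs. Each run has
boundedly many such moments, although we have no prior bound on the
times at which they occur.

An \emph{event} is a tuple $(t,a,Q,U)$. Here $t\in\mathbb N$ is a
time, $a$ is an agent, the \emph{question} $Q$ is a family of
non-empty subsets of $X_a$, and $U\in Q$ is the \emph{answer}. A
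\emph{history} is a finite sequence of events with strictly increasing
times, in which the union of each question is the previous answer of
the same agent. Before its first event, the answer of $a$ is taken to
be $X_a$. A \emph{record} consists of a history and, for each agent
$a$, an arbitrary \emph{name} and a set $V_a$ of valuations of the
atoms of $a$. The projection of $V_a$ to $X_a$ must be the last answer
of $a$.

\begin{definition}
A \emph{plan} is a finite non-empty set $P$ of records with the
following closure property. If the history of a record begins with
$e_1,\dots,e_j,(t,a,Q,U)$ and $U'\in Q$, then the history of some
record begins with $e_1,\dots,e_j,(t,a,Q,U')$.

The $2$-pseudo-model $S(P)$ consists of the pairs $(z,v)$ with
$z\in P$ and $v\in\prod_aV_a(z)$. The relation $R_a$ is agreement on
the name of $a$, the events of $a$ (including their times), $V_a$ and
$v_a$. The relation $R_{ab}$ is agreement on $z$, $v_a$ and $v_b$.
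\end{definition}

\begin{lemma}\label{lm:plan1}
For every plan $P$, the $2$-pseudo-model $S(P)$ is implementable.
\end{lemma}

\begin{proof}
We first use a mediator. At each time $t$, up to the last time in $P$,
the mediator chooses a record whose events before $t$ are exactly
those that have taken place. If this record has an event at time $t$,
the mediator puts its question to its agent. The agent replies with
any member of the question that contains its input. By the closure
property, a suitable record always exists. At the end the mediator
chooses a record $z$ with exactly the history that has taken place,
and sends each agent its name and its set $V_a$. Each agent chooses
any $v_a\in V_a$ extending its input. The outcome is $(z,v)$.

Let all choices be prescribed by tapes, taken from $\Omega_0$ for the
mediator and from $\Omega_a$ for agent $a$. On the product of these
four sets take the transpositions of $\Omega_a$ with support $\{a\}$,
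and the transpositions of $\Omega_0$ with each two-element support.
Lemma~\ref{lm:sample} gives a pseudo-model in which an agent knows
exactly its input and its tape, while a pair knows in addition the
mediator's tape. Now go through the messages in order, using
Lemma~\ref{lm:tell}. A reply of $a$ is known to $a$, and we tell it to
the other two agents as a pair. A message of the mediator is then
known to all pairs, and we tell it to its recipient.

The outcome map is a cover. It clearly preserves the relations. Every
$(z,v)$ is an outcome: the mediator always chooses $z$, and the agents
give the recorded answers. If $(z',v')\,R_a\,(z,v)$, we can produce
$(z',v')$ in this way while keeping the input and the tape of $a$,
since $a$ receives the same messages at the same times. Finally, if
$v'$ differs from $v$ only at $a$, then the input in $v'_a$ lies in
all the answers of $a$. So $(z,v')$ can be produced by changing only
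the input and the tape of $a$, and keeping all messages.
\end{proof}

\begin{lemma}\label{lm:plan2}
If $\theta$ is realizable, it is valid in $S(P)$ for a plan $P$ whose
histories have at most $|X_1|+|X_2|+|X_3|$ events.
\end{lemma}

\begin{proof}
Let $\pi$ realize $\theta$. For an initial part $\rho$ of some
$\tau_a$, let $U(\rho)$ be the set of inputs occurring in $W_a(\rho)$.
Receiving a message does not change this set. If $a$ is to send after
$\rho$, call a message $m$ \emph{available} if
$U(\rho m)\ne\emptyset$, and \emph{informative} if
$U(\rho m)\ne U(\rho)$. The sets $U(\rho m)$ for available $m$ form a
question with union $U(\rho)$.

A \emph{marking} of $\tau_a$ marks at most one step, at which $a$
sends an uninformative message. We require that, after the marked
step, $a$ sends an uninformative message whenever one is available.
From every transcript $\tau$ with markings of $\tau_1,\tau_2,\tau_3$
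we form a record. Its events are the informative steps and the marked
steps, with the questions just described. The name of $a$ is $\tau_a$
with its marking, and $V_a=V_a(\tau_a)$. Agent $a$ has at most
$|X_a|-1$ informative steps, so the bound holds.

These records form a plan $P$. To see this, consider an event
$(t,a,Q,U)$ of a record and $U'\in Q$. Keep the messages and marks
before step $t$. At step $t$ let $a$ send a message with answer $U'$,
and mark the step if this message is uninformative. Afterwards let
every sender use an available message, which is uninformative whenever
possible. By Lemma~\ref{lm:paste}(i), this is the transcript of a run.
Its markings could be illegal only if $a$ has a mark before $t$. But
then the original message at $t$ was informative, so no uninformative
message was available. Hence the new message is legal and receives no
mark.

Forgetting the markings gives a cover $S(P)\to\mathcal N(\pi)$,
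because a marking of $\tau_a$ does not depend on the rest of $\tau$.
So $\theta$ is valid in $S(P)$.
\end{proof}

Guarded fixpoint logic~\cite{GW99} is first-order logic in which each
quantifier is relativized to an atom containing all free variables of
its scope, extended with least and greatest fixed points whose
variables are not used as guards. We use the theorem of B\'ar\'any and
Boja\'nczyk~\cite{BB12} that it is decidable whether a sentence of
this logic has a finite model.

\begin{theorem}\label{thm:three}
For $n=3$, realizability of $\lang_2$-specifications is decidable.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lm:plan1} and~\ref{lm:plan2}, it suffices to decide
whether $\theta$ is valid in $S(P)$ for some plan with histories of
the stated length. The \emph{shape} of a record is what remains when
its names and times are erased. There are finitely many shapes. For
each shape $\gamma$ take a relation symbol $P_\gamma$, whose tuples
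list the names and times of the records of that shape. Take also a
binary symbol $<$.

For each subformula $\psi$, shape $\gamma$ and
$v\in\prod_aV_a(\gamma)$, there is a guarded fixpoint formula
$\psi^{\gamma,v}(\bar u)$ saying that $\psi$ holds at $(z,v)$, where
$z$ is the record $P_\gamma(\bar u)$. Atoms become truth constants,
and $\D{ab}$ becomes a finite conjunction. The formula $\D{a}\psi$
becomes the conjunction of the formulae
\[\forall\bar y\,\bigl(P_{\gamma'}(\bar u')\to
\psi^{\gamma',v'}(\bar u')\bigr)\]
over all $\gamma',v'$ that agree with $\gamma,v$ on the data of $a$.
Here $\bar u'$ repeats the variables of $\bar u$ for the name and the
times of $a$, and has new variables $\bar y$ elsewhere. The operator
$\CK{B}$ is a simultaneous greatest fixed point of such formulae, and
this can be written with nested fixed points.

Now form the sentence stating that some record exists, that the
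closure property holds, that $\theta^{\gamma,v}$ holds for all records
and all $v$, that consecutive times of a record are related by $<$,
and that $<$ is well-founded. The closure property is a guarded
$\forall\exists$ statement, and well-foundedness is expressed by a
guarded least fixed point. A plan as required gives a finite model of
this sentence. Conversely, in a finite model $<$ is acyclic. Numbering
the elements along a linear extension of $<$ gives a plan as required.
\end{proof}

\subsection{Four agents without inputs}

\begin{theorem}\label{thm:four}
For $n=4$, realizability of $\lang_3$-specifications without inputs is
decidable.
\end{theorem}

\begin{proof}
We reduce to $\lang_2$ and apply Theorem~\ref{thm:half}. For each
valuation $u$ of the atoms of $a$, give $a$ a new output $[u]$. For
$v=(v_1,\dots,v_4)$ put $[v]=\bigwedge_a[v_a]$. Let $S$ be a
$2$-pseudo-model over the new atoms in which $\bigvee_v[v]$ is valid,
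and let $R_A$ be the identity on $S$ for $|A|=3$. Define $S^+$ to
consist of the pairs $(s,v)$ with $[v]$ true at $s$. Two pairs are
related for $A$ if $s\,R_A\,s'$ and $v_A=v'_A$.

We define $\psi^v\in\lang_2$ so that $\psi$ holds at $(s,v)$ iff
$\psi^v$ holds at $s$. Atoms become truth constants, Boolean
connectives are kept, and $\CK{a}$ is read as $\D{a}$. Put
$\chi=\bigwedge_{v':\,v'_A=v_A}([v']\to\psi^{v'})$. Then
$(\D{A}\psi)^v$ is $\chi$ if $|A|=3$, and is $\D{A}\chi$ otherwise.
For $|B|\ge2$, the formula $(\CK{B}\psi)^v$ is
$\CK{B}\bigwedge_{v'}([v']\to\psi^{v'})$, since the relations of two
agents together allow all of $v$ to change. Let
\[\theta'=\bigvee_v[v]\wedge\bigwedge_v([v]\to\theta^v).\]

Suppose that $\pi$ realizes $\theta$. Let $\pi'$ be the same protocol,
with $a$ outputting the set $V_a(\tau_a)$. Let $S$ be the set of
transcripts, with these outputs and with $R_A$ being agreement on
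$\tau_a$ for all $a\in A$. Then $\M(\pi')$ covers $S$, and
$S^+=\mathcal N(\pi)$. So $\pi'$ realizes $\theta'$.

Conversely, suppose that $\pi'$ realizes $\theta'$. By
Lemma~\ref{lm:tell} we can tell each triple the view of the fourth
agent. Then let each agent privately choose any $v_a$ with $[v_a]$
true. This implements $\M(\pi')^+$, in which $\theta$ is valid.
\end{proof}

\section{Undecidability}\label{sec:undec}

Two disjoint sets are \emph{recursively inseparable} if no decidable
set includes one and is disjoint from the other. Both of our
reductions map one member of such a pair to realizable specifications
and the other to unrealizable ones.

\subsection{Five or more agents}

A bare majority suffices to obtain six relations of which cyclically
consecutive ones commute. This leads to the group
\[\Gamma=\langle r_i\ (i\in\Z_6)\mid r_i^2=1,\
r_ir_{i+1}=r_{i+1}r_i\rangle .\]
We use the following standard facts (see~\cite{Davis08}). The group
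$\Gamma$ is the reflection group of a regular right-angled hexagon in
the hyperbolic plane, and it acts simply transitively on the hexagons
of the resulting tessellation. It is residually finite. For $g\ne1$,
the indices $i$ for which $gr_i$ is shorter than $g$ form a singleton
or a consecutive pair. In the latter case $g=g_0r_ir_{i+1}$, where
$g_0$ is shorter than $g$ by two.

A \emph{domino system} consists of a finite set $\Lambda$ of tiles, a
set $\Lambda_0\subseteq\Lambda$ of \emph{seeds}, and relations
$H_i\subseteq\Lambda^2$ for $i\in\Z_6$. It \emph{tiles} a right
$\Gamma$-set $Y$ if there is a map $c\colon Y\to\Lambda$ that takes
some value in $\Lambda_0$ and satisfies $(c(y),c(yr_i))\in H_i$ for
all $y$ and $i$. The idea of running a computation from a seed along
exponentially growing rows is due to Robinson~\cite{Rob78}.

\begin{lemma}\label{lm:domino}
The domino systems that tile a finite quotient of $\Gamma$ are
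recursively inseparable from those that do not tile $\Gamma$.
\end{lemma}

\begin{proof}
Fix an integer $m\ge4$ such that $\ln m$ exceeds the diameter of the
hexagon. In the upper half-plane consider the points
$z(t,j)=m^{-t}(mj+\sqrt{-1})$ for $t,j\in\mathbb N$. They are at
distance at least $\ln m$ from each other. The distances from $z(t,j)$
to $z(t,j+1)$ and to $z(t+1,mj)$ do not depend on $t$ and $j$. Choose
$g(t,j)\in\Gamma$ whose hexagon contains $z(t,j)$. These elements are
distinct, and there is a fixed finite set $F\subseteq\Gamma$ such that
$g(t,j+1)$ and $g(t+1,mj)$ always lie in $g(t,j)F$.

Consider deterministic finite transducers with an initial state $q_0$
that is never re-entered. On reading a letter $x$ in state $q$, such a
transducer moves to a state $\delta(q,x)$ and writes a word $o(q,x)$
of length $m$. Start with a given one-letter word $w_0$, and let
$w_{t+1}$ be the output of the pass over $w_t$. There are two special
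states, \emph{accept} and \emph{reject}, and the first pass that ends
in one of them decides the outcome. The accepting transducers are
recursively inseparable from the rejecting ones. Indeed, one pass can
turn a configuration of a one-tape Turing machine into the next one,
using a filler letter that is skipped on reading and serves as padding
on writing.

Given a transducer, we label each element of $\Gamma$ either as blank
or as a \emph{cell}. A cell $g$ carries a letter $x$, a state $q$, two
flags called \emph{end} and \emph{last}, and two elements $u,v\in F$.
We call $gu$ its right neighbour and $gv$ its lower neighbour. At
every cell $g$ we require the following.
\begin{enumerate}
\item If $g$ is not an end, its right neighbour is a cell with state
$\delta(q,x)$ and the same value of the flag \emph{last}.
\item If $g$ is an end, then $\delta(q,x)$ is not \emph{reject}. If it
is also last, then $\delta(q,x)$ is \emph{accept}.
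\item If $g$ is not last, then its lower neighbour $g_1$ and the
successive right neighbours $g_2,\dots,g_m$ are cells spelling
$o(q,x)$. None of $g_1,\dots,g_{m-1}$ is an end, and $g_m$ is an end
iff $g$ is. If $g$ is not an end, the right neighbour of $g_m$ is the
lower neighbour of the right neighbour of $g$. If $q=q_0$, then $g_1$
has state $q_0$.
\end{enumerate}
A \emph{starting cell} is an end with letter $w_0$ and state $q_0$.

Suppose that a correct labelling has a starting cell. By induction on
$t$, as long as no earlier pass has accepted, some chain of right
neighbours begins in state $q_0$, spells $w_t$, and reaches its first
end at the final letter. So a rejecting transducer has no such
labelling. If the transducer accepts in the pass over $w_s$, write
$w_t$ on the elements $g(t,j)$ for $t\le s$ and $j<m^t$. Flag row $s$
as last, and leave all other elements blank. This gives a correct
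labelling with finitely many cells.

The conditions at $g$ depend only on the pattern
$b\mapsto\text{label}(gb)$ on a fixed ball $E$ of $\Gamma$. Take as
tiles the patterns on $E$ that are blank or correct at the centre, and
as seeds those with a starting cell there. Let $(c,c')\in H_i$ if
$c'(b)=c(r_ib)$ whenever both sides are defined. Tilings of $\Gamma$
then correspond to correct labellings with a starting cell. Finally,
if such a labelling has a finite set $Y$ of cells, it descends to any
finite quotient of $\Gamma$ in which $YE$ embeds. Such a quotient
exists by residual finiteness.
\end{proof}

\begin{theorem}\label{thm:five}
If $n\ge5$ and $2k>n$, realizability of $\lang_k$-specifications is
undecidable, even without inputs.
\end{theorem}

\begin{proof}
Divide $\{4,\dots,n\}$ into sets $P\ni4$ and $Q\ni5$ whose sizes
differ by at most one. Let $B_0,\dots,B_5$ be
\[P\cup\{1\},\quad Q\cup\{2\},\quad P\cup\{3\},\quad
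Q\cup\{1\},\quad P\cup\{2\},\quad Q\cup\{3\}.\]
Two of these sets are disjoint iff their indices are consecutive in
$\Z_6$. Put $A_i=\bar B_i$. Then
$|A_i|\le\lfloor n/2\rfloor+1\le k$.

Given a domino system, let $\Lambda'$ consist of its tiles and six new
symbols $\beta_i$. Give agent 1 an output $o_e$ for each
$e\in\Lambda'$. Put
\[\tilde e=\neg\D{45}\neg o_e,\qquad
\mathit{live}=\bigwedge_{e}\neg o_e .\]
Let $\psi$ be the evident $\lang_k$-formula saying that $\tilde c$
holds for exactly one tile $c$, and that for every $i$:
\begin{itemize}
\item all runs in the current $\sim_{A_i}$-class are live;
\item $\tilde\beta_i$ takes both values on this class, while
$\tilde\beta_{i-1}$ and $\tilde\beta_{i+1}$ are constant on it;
\item every run of this class with the other value of $\tilde\beta_i$
has a tile $c'$ with $(c,c')\in H_i$.
\end{itemize}
The specification is
\[\theta=(\mathit{live}\to\psi)\wedge\neg\CK{\Sigma}\neg
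\Bigl(\mathit{live}\wedge\bigvee_{c\in\Lambda_0}\tilde c\Bigr).\]

Suppose that $\theta$ is realizable. By induction on length we assign
to each $g\in\Gamma$ a live run $f(g)$, so that $f(g)$ and $f(gr_i)$
are $\sim_{A_i}$-related and differ on $\tilde\beta_i$. Let $f(1)$ be
a live run with a seed. If $g$ has only one shorter neighbour $gr_i$,
then $\psi$ at $f(gr_i)$ provides $f(g)$. Otherwise
$g=g_0r_ir_{i+1}$ as above. Since $A_i\cup A_{i+1}=\Sigma$,
Lemma~\ref{lm:paste}(iii) gives a run $f(g)$ with
\[f(g_0r_i)\sim_{A_{i+1}}f(g)\sim_{A_i}f(g_0r_{i+1}).\]
On $\tilde\beta_i$, the run $f(g)$ agrees with $f(g_0r_i)$, while
$f(g_0r_{i+1})$ agrees with $f(g_0)$. So $f(g)$ and $f(g_0r_{i+1})$
differ on $\tilde\beta_i$. The argument for $\tilde\beta_{i+1}$ is
symmetric. The tiles of the runs $f(g)$ now tile $\Gamma$.

Conversely, suppose that the system tiles a finite quotient $Y$ of
$\Gamma$. Let $r_i$ act on $Y'=Y\times\Z_2^6$ by acting on $Y$ and
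flipping bit $i$. Say that $y\in Y'$ \emph{has} its tile, and has
$\beta_i$ if its bit $i$ is 1. Let
\[\Omega=Y'\cup\{(y,e)\mid y\text{ has }e\}.\]
Let $r_i$ fix the new points, and give it support $B_i$. For each
$e\in\Lambda'$ add the permutation that exchanges $y$ with $(y,e)$ for
all $y$ having $e$, with support $\{1,2,3\}$. This support meets every
$B_i$, so we have a permutation system.

Make $o_e$ true exactly at the points $(y,e)$. Agent 1 knows $o_e$,
because the $r_i$ preserve it. In the pseudo-model of the system,
$R_{A_i}$ is generated by $r_i$ alone, and $R_{45}$ by the added
permutations. Hence the live points are those of $Y'$, and $\tilde e$
holds at $y$ iff $y$ has $e$. Every orbit of the system contains a
live point with a seed, and every support omits some agent. Thus
$\theta$ is valid, and it is realizable by Lemma~\ref{lm:sample}. The
theorem now follows from Lemma~\ref{lm:domino}.
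\end{proof}

\subsection{Four agents with inputs}

By Theorem~\ref{thm:four}, a reduction for four agents has to use the
inputs. We use them to make a formula about final states control the
order in which bits were disclosed. A grid is then obtained from eight
linear orders, following an idea of Otto~\cite{Otto01}. We start from
the theorem of Gurevich and Koryakov~\cite{GK72}: the finite sets of
Wang tiles that tile some torus are recursively inseparable from those
that do not tile $\mathbb N\times\mathbb N$.

\begin{theorem}\label{thm:fourinputs}
For $n=4$, realizability of $\lang_3$-specifications is undecidable.
\end{theorem}

\begin{proof}
\emph{Grids from orders.} Fix a set of Wang tiles. Consider structures
with two non-empty sorts, \emph{rows} and \emph{columns}. Each element
$z$ has a tile, a parity $\kappa(z)\in\Z_2^2$, and eight numbers
$t_j(z)$, two for each $\kappa\in\Z_2^2$. Write $z\prec_\kappa z'$ if
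$t_j(z)<t_j(z')$ for both indices $j$ belonging to $\kappa$. This
relation is transitive. For $z,z'$ of different sorts and
$\kappa=\kappa(z)$, define
\begin{align*}
H(z,z')&\iff\kappa(z')=\kappa+(1,0)\text{ and }z\prec_\kappa z',\\
V(z,z')&\iff\kappa(z')=\kappa+(0,1),\ z'\prec_\kappa z
\text{ and }z\prec_{\kappa+(1,0)}z'.
\end{align*}
Call the structure \emph{good} if:
\begin{enumerate}
\item[(1)] every element has an $H$-successor and a $V$-successor;
\item[(2)] tiles match horizontally along $H$ and vertically along $V$;
\item[(3)] if $z,z'$ have different sorts,
$\kappa(z')=\kappa(z)+(1,0)$ and $z\prec_{\kappa(z)+(0,1)}z'$, then
$H(z,z')$.
\end{enumerate}

A good structure yields a tiling of $\mathbb N\times\mathbb N$. Choose
an $H$-path $z_{0,0},z_{1,0},\dots$, and let $z_{i,l+1}$ be any
$V$-successor of $z_{i,l}$. If $H(z_{i,l},z_{i+1,l})$ and
$\kappa=\kappa(z_{i,l})$, then
\[z_{i,l+1}\prec_\kappa z_{i,l}\prec_\kappa z_{i+1,l}
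\prec_\kappa z_{i+1,l+1}.\]
So $H(z_{i,l+1},z_{i+1,l+1})$ by (3). By induction and (2), all tiles
match.

A tiling of a torus yields a finite good structure. We may assume that
the sides of the torus are even and at least 4. The parity of a cell
is its pair of coordinates modulo 2, and the sorts are the two colours
of the chessboard colouring. For each $\kappa$, the $2\times2$ squares
whose lower left cell has parity $\kappa$ partition the torus. Take
two linear orders that list these squares in opposite sequences. Both
list the cells of each square consecutively as upper left, lower left,
lower right, upper right. Let $t_j(z)$ be the position of $z$ in the
$j$-th order. Then $\prec_\kappa$ relates only cells of one square.
Hence $H$ and $V$ are the true successor relations, and (1)--(3) hold.

\emph{The specification.} For each of the eight indices $j$, agent 1
has an input $x_j$, agent 3 has an input $y_j$, and agent 2 has inputs
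$p_j$ and $q_j$. Agents 1 and 3 each output a tile and a parity. Let
$\mu$ say that all $x_j,y_j$ are true and all $p_j,q_j$ are false. Put
\[L_j=\neg\D{13}\neg p_j,\qquad G_j=\neg\D{13}\neg q_j .\]
Think of a run as a pair of a row $u$, described by agent 1, and a
column $v$, described by agent 3. Read $L_j$ as $t_j(u)<t_j(v)$ and
$G_j$ as $t_j(v)<t_j(u)$. Then $H$ and $V$, in either order of their
arguments, become formulae. Let $\psi$ say that the outputs encode
tiles and parities, that (2) and (3) hold for $(u,v)$ and for $(v,u)$,
and that
\[\neg\D{12}\neg H(u,v)\wedge\neg\D{12}\neg V(u,v)\wedge
\neg\D{34}\neg H(v,u)\wedge\neg\D{34}\neg V(v,u).\]
Let $\theta$ be the conjunction of the formulae
\begin{gather}
(p_j\wedge\D{124}y_j)\to x_j,\qquad(q_j\wedge\D{234}x_j)\to y_j,
\label{eq:rule}\\
\mu\to\Bigl(\D{12}\mu\wedge\D{34}\mu\wedge\bigwedge_j(L_j\vee G_j)
\wedge\psi\Bigr).\label{eq:mu}
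\end{gather}

\emph{A protocol gives a good structure.} Let $\pi$ realize $\theta$.
Take a run satisfying $\mu$, and its class under
$\sim_{12}\circ\sim_{34}$. By~(\ref{eq:mu}), $\mu$ holds throughout
this class. By Lemma~\ref{lm:paste}, the class is the product of a set
of views of $\{1,2\}$, which we take as rows, and a set of views of
$\{3,4\}$, which we take as columns.

For a row $u$, let $t_j(u)$ be the first step after which all pairs in
$W_1(\rho)$ make $x_j$ true, where $\rho$ is the part of $\tau_1$ up
to that step. There is such a step by Lemma~\ref{lm:paste}(i), because
$\D{34}\mu$ implies $\D{234}x_j$. It depends only on the view of
agent 1, and agent 1 is its sender. Define $t_j(v)$ in the same way
from agent 3 and $y_j$. Thus $t_j(u)\ne t_j(v)$.

Suppose that $L_j$ holds at $(u,v)$ but $t_j(v)<t_j(u)$. There is a
run with $p_j$ true and the same views of agents 1 and 3. In that run,
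replace the input and the tape of agent 1 by a pair that makes $x_j$
false and is consistent with its messages up to step $t_j(v)$. The new
run has the same messages up to that step. Its messages involving
agent 3 therefore exclude $\neg y_j$, so it satisfies $\D{124}y_j$.
This contradicts~(\ref{eq:rule}). Hence $L_j$ implies
$t_j(u)<t_j(v)$, and symmetrically $G_j$ implies $t_j(v)<t_j(u)$. As
one of $L_j$ and $G_j$ holds, both have their intended meaning. By
$\psi$, the structure is good.

\emph{A torus tiling gives a protocol.} Use the finite good structure
constructed above. Agent 1 chooses any row $u$ and sends it to
agent 2. Agent 3 chooses any column $v$ and sends it to agent 4. They
output the tiles and parities of $u$ and $v$, respectively. Agent 2
sends its input to agent 4, together with $u$ unless all its input
bits are false. Agent 4 sends ``stop'' to everybody if, for some $j$,
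either $p_j$ is true and $t_j(v)<t_j(u)$, or $q_j$ is true and
$t_j(u)<t_j(v)$.

There follows one round for each position $t$ in the orders. In round
$t$, provided that nobody has said ``stop'', agent 1 sends ``stop'' to
everybody if $x_j$ is false for some $j$ with $t_j(u)=t$. Agent 3 then
does the same with $y_j$ and $v$. All other scheduled messages are
dummies.

If $p_j$ is true and $x_j$ is false, ``stop'' is sent before round
$t_j(v)$. Then no message depends on $y_j$, so $\D{124}y_j$ fails.
Together with the symmetric argument, this gives~(\ref{eq:rule}).

In a run satisfying $\mu$ nobody says ``stop''. This shows everybody
that all $x_j$ and $y_j$ are true, and agents 2 and 4 also know the
input of agent 2. So $\D{12}\mu$ and $\D{34}\mu$ hold. Among these
runs, the view of $\{1,2\}$ amounts to $u$, and the view of $\{3,4\}$
amounts to $v$. Finally, $p_j$ can be made true without changing the
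views of agents 1 and 3 iff $t_j(u)<t_j(v)$, and similarly for $q_j$.
So $L_j$ and $G_j$ have their intended meaning, and~(\ref{eq:mu})
holds.
\end{proof}

Theorem~\ref{thm:main} now follows. The case $2k\le n$ and part (c)
are Theorem~\ref{thm:half}. If $2k>n$, then $(n,k)=(3,2)$, or
$(n,k)=(4,3)$, or $n\ge5$. The first case is Theorem~\ref{thm:three}.
The second is settled by Theorems~\ref{thm:four}
and~\ref{thm:fourinputs}, and the third by Theorem~\ref{thm:five}.

\section{Concluding remarks}

For finite synchronous protocols over private channels, we have
determined the numbers of agents and the coalition sizes for which
realizability of \cmael-specifications is decidable. With at least
four agents, the boundary lies at one half of the agents, and
coalitions of exactly one half are on the decidable side. We have not
determined the complexity for $2k=n$ or for the cases of
Section~\ref{sec:few}, and the protocols of Section~\ref{sec:impl} are
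very large. It would also be interesting to extend the classification
to arbitrary families of coalitions and to incomplete networks.

\appendix

\section{Examples}

\begin{example}
Let $p$ be the input of agent 1 and $q$ the input of agent 2. Let
$\theta$ be the conjunction of $(p\wedge q)\to\CK{12}(p\wedge q)$ with
\[\neg p\to(\neg\D{1}q\wedge\neg\D{1}\neg q)\quad\text{and}\quad
\neg q\to(\neg\D{2}p\wedge\neg\D{2}\neg p).\]
It is valid in the model on the four valuations in which agent 1
confuses only $00$ and $01$, and agent 2 confuses only $00$ and $10$.
For $n=2$ it is not realizable. The rectangle of a block containing
the input $00$ would have to be all of $X$, so this block would also
contain the input $11$, without common knowledge of it. For $n=3$ it
is realizable by Theorem~\ref{thm:half}, even if we require that
agent 3 always considers all four inputs possible.
\end{example}

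\begin{example}
Let $n=4$ and $k=2$, and let each agent have one input bit. Take
$S=X$, and let $R_A$ be agreement on the inputs of $A$ and on the
parity of all four bits. For a pair $A$, a block is obtained by fixing
the parity of $A$ and the parity of $\bar A$. The four resulting
rectangles are attained by the two-party protocol that exchanges these
parities. So $S$ is admissible, and Lemma~\ref{lm:adm} recovers the
familiar fact that the agents can make the parity common knowledge
while no pair learns anything else about the other two inputs.
\end{example}

\end{document}
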